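# Invariant Classification of Spherical Data: Exact Learning Curves from Noisy Prototypes at Subquadratic Sample Sizes

Claude

*Autonomous unpublished manuscript*

We determine how well a two-class problem can be learned by an algorithm that does not depend on the coordinate system. The inputs are spherically symmetric in $\mathbb R^d$, the labels depend on them in an arbitrary measurable way, and the number $n$ of examples satisfies $d=O(n)$ and $n=o(d^2)$. We show that the smallest cumulative logarithmic loss of an invariant algorithm is, up to $o(n)$, the minimum of an explicit trade-off. One term is the loss of a classifier that sees only the length of the input and its projections on noisy prototypes. The other is a price for the precision of these prototypes. Away from phase transitions, the optimal prototypes also give the smallest classification error. In the same range of $n$, we obtain the replica formula for Gaussian multi-index models with binary labels, for any link function and any number $o(d)$ of relevant directions. As an example, the parity of the signs of $p$ Gaussian coordinates becomes learnable abruptly at $dp\log_2p$ examples, provided $p\to\infty$ and $p\log p=o(d)$. The optimal algorithm may be tuned to the problem, and we make no claim about its running time.

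## 1 Introduction

Many classification algorithms give the same answers when all the data are rotated. Examples are the mean-of-class prototype classifier, nearest neighbors, support vector machines with radial or dot-product kernels and, in distribution, fully connected networks trained by gradient descent from Gaussian weights (Ng, 2004). Graf, Bousquet, Rätsch, and Schölkopf (2009) used invariance to compare such algorithms. They showed that a linear classifier with five natural invariances can be written in terms of two prototypes. This describes the form of the decision function, but not how good it can be, and it does not cover nonlinear classifiers.

We ask for the performance of the best invariant classifier on a given problem. Invariance is known to force $\Omega(d)$ examples on some linear problems (Ng, 2004) and $\Omega(d^2)$ examples on a quadratic one (Li, Zhang, & Arora, 2021). It also limits gradient descent (Abbe & Boix-Adserà, 2022). Exact learning curves were predicted by the replica method for labels that depend on $p$ projections of the input (Opper & Haussler, 1991; Schwarze, 1993). For $n$ proportional to $d$, and under regularity assumptions, the replica formula was proved for $p=1$ by Barbier, Krzakala, Macris, Miolane, and Zdeborová (2019) and for fixed $p$ by Aubin et al. (2018). This proportional limit is also the setting of recent work such as Defilippis, Krzakala, Loureiro, and Maillard (2026). The proofs require a $p\times p$ overlap matrix to concentrate, which is hard to establish when $p$ grows. Slowly growing rank has been treated for the related problem of matrix factorization (Barbier, Ko, & Rahman, 2024).

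We prove a single formula for spherically symmetric inputs, arbitrary binary labels, and all sample sizes with $d=O(n)$ and $n=o(d^2)$. The labels need not be smooth, and they need not depend on few directions. The form of the answer is the one found in the work just cited. To our knowledge, its validity throughout this range is new.

The proof does not use concentration of overlaps. It rests on two inequalities between conditional entropies, each of which is summed along a random walk. The first removes examples and irrelevant dimensions, in the spirit of the cavity scheme of Aizenman, Sims, and Starr (2003). The second exchanges input coordinates for noisy projections, in the spirit of the interpolation of Guerra (2003).

We first define invariant classifiers and their optimal losses. We then introduce noisy prototypes and state the formula. Finally, we specialize it to labels that depend on $o(d)$ directions and compute a sharp threshold. The main proofs are in the appendixes.

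## 2 Invariant Classifiers

A problem is a distribution of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$. We call it *spherical* if $x=rs$, where $s$ is uniform on the sphere of radius $\sqrt d$ and $r>0$ is independent of $s$. Standard Gaussian inputs are an example. The function $f(r,s)=\mathbb E[y\mid x]$ is arbitrary. Examples are drawn independently, and $\mathbf K_n$ is the Gram matrix of the first $n$ inputs. Logarithms are natural unless a base is shown.

**Definition 1 (invariant classifier).** *A classifier maps $n$ examples and a new input to a probability distribution on $\{\pm1\}$. It is invariant if this distribution is unchanged when one orthogonal matrix is applied to all $n+1$ inputs.*

Equivalently, the output is a function of $\mathbf K_{n+1}$ and the training labels. This is the first of the five invariances of Graf et al. (2009), and we impose none of the others.

Let $L_n$ be the smallest expected error of an invariant classifier on a given problem, and let $\ell_n$ be its smallest expected logarithmic loss. These are the Bayes error and the conditional entropy of $y_{n+1}$ given $\mathbf K_{n+1}$ and $y_1,\dots,y_n$.

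They are also the Bayes losses in the *rotated model*. In this model, $U$ is a hidden Haar-distributed element of $O(d)$, the inputs are independent of $U$, and $y_i$ has mean $f(r_i,Us_i)$. Indeed, randomly rotated inputs carry the same information as their Gram matrix. The sequences $L_n$ and $\ell_n$ are nonincreasing, and the smallest cumulative loss is

$$H_n=\ell_0+\dots+\ell_{n-1}=H(y_1,\dots,y_n\mid\mathbf K_n).\tag{2.1}$$

## 3 On the Optimality of Noisy Prototypes

Take orthonormal directions $v_j$ and precisions $q_j\in[0,1)$. The vector $\sqrt{q_j}\,v_j+\sqrt{1-q_j}\,\xi_j$, with $\xi_j\sim N(0,\mathbf I/d)$, is a prototype whose squared cosine with $v_j$ is about $q_j$. The projection of $s$ on it equals $\sqrt{q_j}\,v_j^ts$ plus Gaussian noise of variance $1-q_j$. We collect the prototypes in the matrix $Q=\sum_jq_jv_jv_j^t$.

**Definition 2 (noisy prototype classifier).** *For a symmetric matrix $Q$ with eigenvalues in $[0,1)$, let*

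$$z_Q=Q^{1/2}s+(\mathbf I-Q)^{1/2}\xi,$$

*where $\xi\sim N(0,\mathbf I)$ is independent of $(x,y)$. The noisy prototype classifier is the Bayes rule based on $(r,z_Q)$. We write $e(Q)$ for its error and $h(Q)=H(y\mid r,z_Q)$ for its logarithmic loss. Its cost is*

$$c(Q)=-\tfrac12\log\det(\mathbf I-Q)-\tfrac12\operatorname{tr}Q.$$

All limits are taken as $d\to\infty$, and the problem may change arbitrarily with $d$. We assume that

$$d=O(n),\qquad n=o(d^2).\tag{3.1}$$

Fix any bound $R$ on the number of prototypes with $\sqrt n\le R=o(d)$, and put

$$\Phi(Q)=h(Q)+\frac dn\,c(Q),\qquad\Phi_*=\inf_{\operatorname{rank}Q\le R}\Phi(Q).$$

A sequence of matrices of rank at most $R$ is *nearly optimal* if $\Phi(Q)-\Phi_*\to0$. Our main result follows (see appendix C for the proof).

**Proposition 1.** *Consider any sequence of spherical problems, and assume equation 3.1.*

*(a) We have $H_n/n=\Phi_*+o(1)$.*

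*(b) Suppose that $h(Q)$ has the same limit $h_*$ along all nearly optimal sequences. Then $\ell_n\to h_*$, and $L_n=\mathbb E\,e(Q)+o(1)$ for a random $Q$ that is nearly optimal in probability. In particular, if also $e(Q)\to e_*$ along all nearly optimal sequences, then $L_n\to e_*$.*

The hypothesis in part b excludes first-order phase transitions, and it holds generically. To see this, take $R\gg\sqrt n$ and pass to a subsequence along which the concave functions $\alpha\mapsto\inf_Q\{\alpha h(Q)+(d/n)c(Q)\}$ converge. The hypothesis holds at sample size $\alpha n$ whenever the limit is differentiable at $\alpha$, hence for all but countably many $\alpha>0$.

## 4 Problems with Few Relevant Directions

**4.1 The Gaussian Multi-Index Model.** Let $x\sim N(0,\mathbf I_d)$, and let $S=Wx$, where $W$ is a $p\times d$ matrix with orthonormal rows. The label has mean $F(r,S)$. Here $F$ is any measurable function with values in $[-1,1]$, and $r$ is an optional observed variable that is independent of $x$ and unaffected by rotations. In the rotated model, $W$ is uniformly distributed.

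For a $p\times p$ matrix $Q$, define $h_F(Q)$ and $e_F(Q)$ as in definition 2, with $S$ in place of $s$. We derive proposition 1 from the following result (see appendix B for the proof).

**Proposition 2.** *Assume equation 3.1 and $p=o(d)$. Then both parts of proposition 1 hold for the Gaussian multi-index model, with $h_F,e_F$ in place of $h,e$ and with $Q$ of size $p\times p$. The rank restriction may be kept or dropped. In particular,*

$$H_n=\inf_{0\preceq Q\prec\mathbf I_p}\{n\,h_F(Q)+d\,c(Q)\}+o(n).$$

This covers, for instance, labels produced by a network of any depth whose first layer has $p=o(d)$ units, at sample sizes of order $pd$.

**4.2 A Sharp Threshold.** Abrupt transitions in parity machines have been predicted by replica calculations (Opper, 1994). Proposition 2 locates the transition for a fully connected parity whose size may be nearly proportional to $d$.

**Proposition 3.** *Let $x\sim N(0,\mathbf I_d)$, and let $y$ be the product of the signs of the first $p$ coordinates, where $p\to\infty$ and $p\log p=o(d)$. Put $n_*=dp\log_2p$ and fix $\epsilon\in(0,1)$. Then $L_n\to1/2$ if $n\le(1-\epsilon)n_*$, and $L_n\to0$ if $n\ge(1+\epsilon)n_*$.*

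**Proof.** We first show that $c(Q)\le(1-\gamma)p\log p$, for a fixed $\gamma\in(0,1)$, implies $h_F(Q)\to\log2$.

For large $p$, this bound on the cost forces at least $\gamma p/3$ eigenvalues of $\mathbf I-Q$ to exceed $p^{\gamma-2}$. Let $P$ project on their eigenvectors, and put $\sigma=(\log p)/p$. Then $z_Q$ is a degraded version of $z_{Q'}$, where $Q'=\mathbf I-2\sigma^2P$. Two conditionally independent copies of $S$ given $z_{Q'}$ can be written as $u\pm w$, with independent $u\sim N(0,\mathbf I-\sigma^2P)$ and $w\sim N(0,\sigma^2P)$. Hence

$$\mathbb E\big(\mathbb E[y\mid z_{Q'}]^2\big)=\mathbb E\prod_i\operatorname{sign}(|u_i|-|w_i|).$$

Since $\sigma^2\sqrt p\to0$, we may replace $u$ by a standard Gaussian vector at a cost of $o(1)$ in total variation. Given $w$, the expectation then becomes $\prod_i(1-2\Pr(|u_i|<|w_i|))$. Now $\max_i|w_i|\to0$ in probability. The sum $\sum_i|w_i|$ has mean at least $\sqrt{2/\pi}\,\sigma\operatorname{tr}P\to\infty$ and variance at most $\sigma^2p\to0$. The product therefore tends to zero in probability, which proves the claim.

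On the other hand, $Q=(1-(p\log p)^{-2})\mathbf I$ has $h_F(Q)\to0$ and $d\,c(Q)\sim n_*\log2$.

By monotonicity, it suffices to take $n\sim(1\mp\epsilon)n_*$. In the first case, nearly optimal matrices satisfy $d\,c(Q)\le n\log2+o(n)$, so $h_F\to\log2$ and $e_F\to1/2$. In the second case, $n\Phi_*\le(1+o(1))n_*\log2$, so $h_F$ stays below $\log2$ by a constant along nearly optimal sequences. The claim then gives $d\,c(Q)\ge(1-o(1))n_*\log2$, and hence $h_F\to0$ and $e_F\to0$. Proposition 2 completes the proof. ∎

## 5 Discussion

For spherical inputs and sample sizes satisfying equation 3.1, prototypes determine the best performance that an invariant classifier can reach. Two prototypes must be replaced by a family whose directions and precisions solve an optimization problem involving a single example. Appendix C shows that, away from phase transitions, all dependence of the labels beyond the length and $o(d)$ projections of the input has the same effect as independent label noise.

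The lower bounds apply to every invariant algorithm, including those with the further invariances of Graf et al. (2009). The algorithm that attains them is the Bayes rule of the rotated model. It knows the problem up to rotation and need not be efficient.

We prove nothing for $n$ of order $d^2$, and we do not expect the formula to hold there. At that scale, quadratic forms of extensive rank become learnable (Maillard, Troiani, Martin, Krzakala, & Zdeborová, 2024). Nonspherical inputs also remain open, since unlabeled inputs then carry information about the rotation.

## Appendix A: Posterior Means Depend on Few Directions

We write $C$ for absolute constants, $\mathcal I$ for mutual information, and $P_E$ for the orthogonal projection on a subspace $E$. We use the Gaussian logarithmic Sobolev, transportation, and concentration inequalities (Boucheron, Lugosi, & Massart, 2013), standard bounds on singular values of Gaussian matrices (Vershynin, 2018), and two further facts.

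- **Fact 1.** If two joint laws of an observation and a binary label are $o(1)$ apart in total variation, the conditional means of the label can be coupled to differ by $o(1)$ in $L^1$. Conditional entropies and Bayes errors then differ by $o(1)$.
- **Fact 2.** The projection of $s$ on $j=o(d)$ dimensions is within $O(j/d)$ of a standard Gaussian in total variation (Diaconis & Freedman, 1987). Consequently, for $x\sim N(0,\mathbf I_d)$, such a projection of $x$ is independent of $|x|$ up to $o(1)$ in total variation.

For a random orthogonal matrix $U$, put $Tg=\mathbb E\,g(U^{-1}\cdot)$. Relative entropies in this appendix are taken with respect to uniform distributions. Ellis, Kindler, Lifshitz, and Minzer (2024) bound such operators when $U$ is uniform on a set of measure at least $e^{-d/C}$. We need a bound for relative entropies up to $o(d^2)$.

**Lemma 1 (spectral gap).** *Let $m\ge4$, and let $U\in SO(m)$ have relative entropy at most $B$. Suppose that $(Ua,Ub)$ has relative entropy at most $B_2$ for every orthonormal pair $(a,b)$. Then every $g\in L^2$ of mean zero on the unit sphere satisfies*

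$$\|Tg\|^2\le C\,\frac{\sqrt B+B_2}{m}\,\|g\|^2.$$

**Proof.** Since $T$ commutes with the Laplacian, we may take $g$ to be a spherical harmonic of norm one with eigenvalue $-\lambda<0$. Put $u=Tg$. Give the antisymmetric matrices the inner product $\frac12\operatorname{tr}(A^tA')$, write $a\wedge b=ab^t-ba^t$, and let $Dg(x)=x\wedge\nabla g(x)$. Then

$$\|Dg\|^2=\lambda,\qquad\|Du\|^2=\lambda\|u\|^2,\qquad Du(x)=\mathbb E\,[U\,Dg(U^{-1}x)\,U^t].\tag{A.1}$$

Let $\rho_t$ be the density obtained from the law of $U$ by the heat flow on $SO(m)$. For antisymmetric $A$, let $X_A$ be the derivative along $\tau\mapsto e^{\tau A}U$, and define the quadratic form $\mathcal F_t(A)=\int(X_A\rho_t)^2/\rho_t$. Its trace is the rate at which relative entropy decreases. Hence $\operatorname{tr}\mathcal F_t\le\lambda B$ for some $t\in(0,1/\lambda]$.

Differentiating the identity $e^{-\lambda t}u(x)=\int g(U^{-1}x)\rho_t(U)\,dU$ and applying the Cauchy–Schwarz inequality gives

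$$e^{-2}\langle Du(x),A\rangle^2\le\mathcal F_t(A)\int g(U^{-1}x)^2\rho_t(U)\,dU.$$

Let $\mathcal P$ project on the top $N$ eigenvectors of $\mathcal F_t$. The remaining eigenvalues are at most $\lambda B/(N+1)$. Taking $A=(1-\mathcal P)Du(x)$ and integrating over $x$, we obtain

$$\|(1-\mathcal P)Du\|^2\le e^2\lambda B/(N+1).$$

For the other component, equation A.1 and Jensen's inequality give

$$\|\mathcal PDu\|^2\le\lambda\sup_{a,b}\mathbb E\,|\mathcal P(Ua\wedge Ub)|^2,$$

where the supremum is over orthonormal pairs. Fix $(a,b)$. The expectation is unchanged if we resample $U$ uniformly given $(Ua,Ub)$, and the resampled matrix has relative entropy at most $B_2$. The Ricci curvature of $SO(m)$ is of order $m$, so this matrix can be coupled with a Haar matrix $U'$ such that $\mathbb E\|U-U'\|_{\rm HS}^2\le CB_2/m$ (Otto & Villani, 2000; Meckes, 2019). The function $|\mathcal P(Ua\wedge Ub)|$ is $\sqrt2$-Lipschitz in $U$, and its mean square under Haar measure is $N/\binom m2$. Therefore

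$$\|u\|^2\le C\Big(\frac B{N+1}+\frac N{m^2}+\frac{B_2}m\Big).$$

Take $N=\lfloor m\sqrt B\rfloor$. If this exceeds $\binom m2$, the lemma follows from $\|T\|\le1$. ∎

Now let $x$ be spherically symmetric and $r$ an independent variable on which rotations do not act. Let $\Pi_E$ denote conditional expectation given $(r,|x|,P_Ex)$. The next proof adapts the decomposition into dense distributions of Göös, Lovett, Meka, Watson, and Zuckerman (2016) and ends with Maurey's sampling argument.

**Lemma 2 (few directions).** *Let $d\ge8$, and let $U\in O(d)$ have relative entropy at most $B$. For every $g(r,x)$ with $\|g\|\le1$ and every integer $1\le k\le d$, there is a subspace $E$ of dimension $k$ with*

$$\|Tg-\Pi_ETg\|^2\le C\sqrt{B/(kd)}.$$

**Proof.** Put $\eta=\sqrt{B/(kd)}$. We may assume $0<\eta\le1/16$.

First reveal $\det U$, and then reveal $U$ on a growing subspace $A$, starting from $A=\{0\}$. At each stage, the conditional law of $U$ lives on a coset of $SO(A^\perp)$. Suppose that $\dim A\le d/2$ and that the image of some orthonormal pair in $A^\perp$ has conditional relative entropy above $\eta d$. Then reveal this image and add the pair to $A$. Otherwise stop. By lower semicontinuity of relative entropy, it suffices to inspect a countable dense family of pairs, so the choices are measurable.

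By the chain rule, each step lowers the conditional relative entropy of $U$ by more than $\eta d$ in expectation. At termination, therefore,

$$\mathbb E\dim A\le 2B/(\eta d)=2\eta k,$$

and the remaining relative entropy has mean at most $B$. The event $\dim A>d/2$ has probability at most $4\eta$.

Outside this event, apply lemma 1 to $g-\Pi_Ag$ on each sphere where $(r,|x|,P_Ax)$ is fixed. With $j=(\Pi_Ag)(U^{-1}\cdot)$, this gives

$$\|Tg-\mathbb Ej\|^2\le C(\sqrt B/d+\eta)\le C\eta.$$

The function $j$ has norm at most one and depends only on $(r,|x|,P_{UA}x)$. Average $M=\lfloor1/(8\eta)\rfloor$ independent copies of it. The sum of their subspaces has expected dimension at most $k/4$, and the average has expected squared distance at most $1/M$ from $\mathbb Ej$. By Markov's inequality, some realization has dimension at most $k$ and squared distance at most $4/M$. Take any $E$ containing its subspaces. ∎

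We apply lemma 2 to the posterior law of $U^{-1}$ given data $\mathcal D$ with $O(n)$ examples. Since inputs are independent of $U$ and labels are binary, its expected relative entropy is $\mathcal I(U;\mathcal D)=O(n)$. Let $\mu$ be the posterior mean of the label of a new input. If $n/d=o(k)$, there is thus a $k$-dimensional subspace $E=E(\mathcal D)$ with

$$\mathbb E\,\|\mu-\Pi_E\mu\|^2\to0.\tag{A.2}$$

It can be chosen measurably from a countable dense family of subspaces.

## Appendix B: Proof of Proposition 2

Keeping $F$ fixed, write $H(n,d)$ for $H_n$ in input dimension $d$. Put

$$G(n,d)=\inf_Q\{n\,h_F(Q)+d\,c(Q)\}.$$

The lower bound below uses only matrices of rank $o(\sqrt n)$, and the upper bound holds for all matrices. The rank restriction is therefore immaterial.

Throughout, $J$ is a large integer that is fixed while $d\to\infty$. We write $o_J(1)$ for a quantity that vanishes when first $d\to\infty$ and then $J\to\infty$.

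**B.1 The Lower Bound.** Choose $k=\lceil\omega n/d\rceil$, where $\omega\to\infty$ so slowly that $k(p+k)=o(n)$. Put $l=\lfloor n/J\rfloor$ and $m=\lfloor d/J\rfloor$.

Consider the model with $n'\in[l,n]$ examples in dimension $d'\in[2m,d]$. Let $E$ be given by equation A.2, and identify it with a matrix whose columns are an orthonormal basis. Define the random matrix

$$Q=WP_EW^t.$$

*Removing examples.* Let $\ell$ be the conditional entropy of a new label in this model. By equation A.2 and fact 2,

$$\begin{aligned}\ell+o(1)&=H(y\mid\mathcal D,r,|x|,E^tx)\\&\ge H(y\mid\mathcal D,W,r,|x|,E^tx)=\mathbb E\,h_F(Q)+o(1).\end{aligned}\tag{B.1}$$

For the last equality, fix $W$ and $E$. Given $E^tx$, the vector $S$ is Gaussian with covariance $\mathbf I-Q$ and with a mean distributed as $N(0,Q)$. The same is true given $z_Q$. Since losses decrease with the sample size,

$$H(n',d')-H(n'-l,d')\ge l\,\mathbb E\,h_F(Q)-o(n).\tag{B.2}$$

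*Removing dimensions.* Let $N$ be a uniformly random $m$-dimensional subspace orthogonal to the rows of $W$. Revealing $N$ gives exactly the model in dimension $d'-m$. Hence

$$H(n',d')-H(n',d'-m)=\mathcal I(\mathcal D;N).$$

We bound this information from below using the statistic $B=E^tP_NE$.

If $N$ were independent of $\mathcal D$, then $B$ would have the matrix beta density (Muirhead, 1982), proportional to

$$\det(B)^{m_1/2}\det(\mathbf I-B)^{m_2/2},\qquad m_1=m-k-1,\quad m_2=d'-m-k-1.$$

Write this as a constant times $e^{-\Theta(B)}$, where $\Theta$ is convex and has minimum zero at $\beta\mathbf I$, with $\beta=m_1/(m_1+m_2)$. For $0<\eta<1$, convexity gives $\Theta(\beta\mathbf I+\eta A)\le\eta\,\Theta(\beta\mathbf I+A)$. A change of variables then shows that, under independence,

$$\mathbb E\,e^{(1-\eta)\Theta(B)}\le\eta^{-k^2}.$$

Let $\Psi(A)=\frac12(\operatorname{tr}(A-\mathbf I)-\log\det A)$. Applying $-\log\det A\ge\operatorname{tr}(\mathbf I-A)$ to $A=(\mathbf I-B)/(1-\beta)$ yields $\Theta(B)\ge m_1\Psi(B/\beta)$.

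Under the true joint law,

$$\mathbb E[B/\beta\mid\mathcal D,W]=\lambda(\mathbf I-E^tW^tWE),\qquad\lambda=\frac m{\beta(d'-p)}=1+O\Big(\frac{p+k}d\Big).$$

The matrices $E^tW^tWE$ and $Q$ have the same nonzero eigenvalues. Since $\Psi$ is convex,

$$\mathbb E[\Psi(B/\beta)\mid\mathcal D,W]\ge c(Q)-k|\lambda-1|/2.$$

The variational formula for relative entropy now gives

$$\mathcal I(\mathcal D;N)\ge(1-\eta)m_1\,\mathbb E\,c(Q)-O(k(p+k))-k^2\log(1/\eta).$$

Take $\eta=k^2/n$. The left side is at most $n$, so $Q\prec\mathbf I$ almost surely and

$$H(n',d')-H(n',d'-m)\ge m\,\mathbb E\,c(Q)-o(n).\tag{B.3}$$

*Summation.* Equations B.2 and B.3 involve the same $Q$. Their sum is

$$2H(n',d')-H(n'-l,d')-H(n',d'-m)\ge\frac1J\,\mathbb E[n\,h_F(Q)+d\,c(Q)]-o(n).\tag{B.4}$$

The right side is at least $G(n,d)/J-o(n)$.

Start a random walk at $(n,d)$. At each step, subtract $l$ from the first coordinate or $m$ from the second, with equal probabilities. Stop when either move has been made $J-1$ times. The expected number of steps is $2J-O(\sqrt J)$, and each step lowers $H$ by at least $G(n,d)/(2J)-o(n)$ in expectation. Since $H\ge0$, letting $J\to\infty$ gives $H(n,d)\ge G(n,d)-o(n)$.

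**B.2 The Upper Bound.** Fix a sequence of matrices $Q$. We show that

$$H(n,d)\le n\,h_F(Q)+d\,c(Q)+o(n).$$

We may assume that $d\,c(Q)\le n$ and that $Q$ is diagonal. Flipping each label independently with probability $1/d$ changes both sides by $o(n)$, so we also assume that each label value always has conditional probability at least $1/d$. All entropies below are conditional on the $r_i$.

Fix a small $\theta>0$. Split $Q$ into the block $Q_1$ of entries above $1-\theta$ and the remaining block $Q_2$, of sizes $p_1$ and $p_2$. Split $W$ and $S$ accordingly.

*Step 1: Revealing the precise prototypes.* Let

$$Z=Q_1^{1/2}W_1+(\mathbf I-Q_1)^{1/2}\Xi,$$

where $\Xi$ has independent $N(0,1/d)$ entries. Comparing the law of $Z$ given $W$ with the law of $\Xi$ gives

$$\mathcal I(W;Z)\le-\frac d2\log\det(\mathbf I-Q_1)\le\frac{d\,c(Q_1)}{1-1/\log(1/\theta)}.\tag{B.5}$$

Revealing $Z$ lowers the entropy of the labels by at most this amount.

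Let $\Lambda$ be the orthogonal complement of the rows of $Z$. Almost surely, $WP_\Lambda$ has rank $p$. Choose a matrix $\hat W$ with orthonormal rows and the same row space, whose second block $\hat W_2$ is the orthonormal polar factor of $W_2P_\Lambda$. Given $Z$, this row space is uniformly distributed in $\Lambda$.

Using only $Z$, choose $J$ orthogonal blocks of coordinates in $\Lambda$, each of dimension $m=\lfloor(d-p_1)/J\rfloor$, with projections $P_1,\dots,P_J$. Put $\delta=1/(J+1)$. Since $p=o(d)$, the event

$$\hat WP_j\hat W^t\succeq\delta\mathbf I\quad\text{for all }j\tag{B.6}$$

has probability tending to one. We condition on it, which changes the entropy by $o(n)$. Let $H'$ be the resulting entropy of the labels given $Z$ and the inputs.

*Step 2: A family of experiments.* Put $b_0=J-\lceil J^{2/3}\rceil$ and $\Gamma=\operatorname{diag}(0,Q_2)/(b_0\delta)$. Since $b_0\delta\to1$ and $Q_2\preceq(1-\theta)\mathbf I$, we have $\Gamma\prec\mathbf I$ for large $J$, and $c(\Gamma)\le(1+o_J(1))c(Q_2)$.

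A label has mean $F(r,WP_{\Lambda^\perp}x+W\hat W^t\sigma)$, where $\sigma=\hat Wx$. For nonnegative integers with $a+b\le J-1$, experiment $(a,b)$ generates $\sigma$ for each example as

$$\sigma=\hat WP_{\le a}x+\zeta+\zeta',\qquad P_{\le a}=P_1+\dots+P_a.$$

Given $(W,Z)$, the vectors $x,\zeta,\zeta'$ are independent, with

$$\zeta\sim N(0,b\delta\Gamma),\qquad\zeta'\sim N\big(0,\hat W(P_\Lambda-P_{\le a})\hat W^t-b\delta\Gamma\big).$$

By equation B.6, the last covariance is at least $\delta\mathbf I$.

The observations are $Z$ and, for each example, $P_{\Lambda^\perp}x$, $P_{\le a}x$, and $\zeta$. Given $Z$, they are independent of $W$. Let $\mathsf H(a,b)$ be the entropy of the labels given the observations. Experiment $(a,0)$ is the true model with some coordinates hidden, so $\mathsf H(a,0)\ge H'$.

*Step 3: The exchange inequality.* We claim that for $b\ge1$ and $a+b\le J-2$,

$$\mathsf H(a+1,b)+\mathsf H(a,b-1)\le2\,\mathsf H(a,b)+m\,c(\Gamma)+o(n).\tag{B.7}$$

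Let $\mathcal G$ consist of the labels and the observations of experiment $(a,b)$. Let $u$ be the probability of the label vector given the observations, and let $u_W$ be this probability when $W$ is also given. Both are smooth positive functions of the $n\times p$ matrix of the vectors $\zeta$. Their logarithmic gradients $v$ and $v_W$ with respect to this matrix satisfy $v=\mathbb E[v_W\mid\mathcal G]$.

Experiment $(a,b-1)$ results from hiding an independent $N(0,\delta\Gamma)$ summand of each $\zeta$. Apply the Gaussian logarithmic Sobolev inequality to $u$ as a function of these summands, and sum over label vectors. This gives

$$\mathsf H(a,b-1)-\mathsf H(a,b)\le\frac\delta2\,\mathbb E\operatorname{tr}(v\Gamma v^t).\tag{B.8}$$

Experiment $(a,b)$ results from experiment $(a+1,b)$ by hiding the $n\times m$ matrix $X$ of coordinates in block $a+1$. Hence $\mathsf H(a,b)-\mathsf H(a+1,b)$ is the expected relative entropy of $X$ given $\mathcal G$ with respect to the standard Gaussian. Gaussians maximize entropy for given second moments, so

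$$\mathsf H(a,b)-\mathsf H(a+1,b)\ge m\,\mathbb E\sum_i\Psi(\lambda_i),\tag{B.9}$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\mathbb E[XX^t\mid\mathcal G]/m$.

Let $A$ be the $p\times m$ restriction of $\hat W$ to this block. Gaussian integration by parts gives $\mathbb E[X\mid\mathcal G,W]=v_WA$. Given $(\mathcal G,W)$, the rows of $X$ are independent, and each has density at most $d$ with respect to the standard Gaussian. By the transportation inequality, the covariance of each row has trace at least $(\sqrt m-\sqrt{2\log d})^2$. Write this as $m(1-\epsilon)$, where $\epsilon\to0$. Equation B.6 and Jensen's inequality yield

$$\mathbb E[XX^t\mid\mathcal G]\succeq m(1-\epsilon)\mathbf I+\delta\,vv^t.$$

Thus $\lambda_i\ge1-\epsilon+\rho_i$, where $\rho_i$ are the decreasing eigenvalues of $\delta vv^t/m$.

Let $q_i$ be the decreasing eigenvalues of $\Gamma$. For scalars we have

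$$\Psi(\lambda)\ge\tfrac12q(\lambda-1)-c(q),\qquad c(q)\ge q^2/4.$$

Use these inequalities when $q_i>\sqrt\epsilon$, and use $\Psi\ge0$ otherwise. In both cases,

$$\Psi(\lambda_i)\ge\tfrac12(q_i-\sqrt\epsilon)\rho_i-(1+2\sqrt\epsilon)\,c(q_i).$$

By von Neumann's trace inequality, $m\sum_iq_i\rho_i\ge\delta\operatorname{tr}(v\Gamma v^t)$. The labels carry at most $n$ nats about $X$, so the transportation inequality also gives

$$m\,\mathbb E\sum_i\rho_i\le\mathbb E\big\|\mathbb E[X\mid\mathcal G,W]\big\|_{\rm HS}^2\le2n.$$

The right side of equation B.9 is therefore at least $\frac\delta2\mathbb E\operatorname{tr}(v\Gamma v^t)-m\,c(\Gamma)-o(n)$. Together with equation B.8, this proves equation B.7.

*Step 4: Summation.* Start a random walk at $(0,b_0)$. At each step, increase $a$ or decrease $b$ by one, with equal probabilities. Stop when $b=0$ or $a+b=J-1$. This takes at most $2J$ steps.

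The sum $a+b$ is a simple random walk that must rise by about $J^{2/3}$ to reach $J-1$. By Kolmogorov's inequality, this has probability $O(J^{-1/3})$. Summing equation B.7 and using $Jm\le d$, we get

$$H'\le\mathsf H(0,b_0)+d\,c(Q_2)+o_J(1)\,n.\tag{B.10}$$

*Step 5: The initial experiment.* In experiment $(0,b_0)$, observing $\zeta$ is equivalent to observing

$$z'=Q_2^{1/2}\hat W_2x+(\mathbf I-Q_2)^{1/2}\xi.$$

Hence $\mathsf H(0,b_0)\le nH(y\mid r,Zx,z')$. By fact 1, it remains to show that $(y,r,Zx,z')$ is within $o(1)$ of $(y,r,z_Q)$ in total variation. For this purpose we may drop the conditioning on equation B.6.

We first replace $\hat W_2x$, assuming $p_2\ge1$. Put $D=\hat W_2-W_2$. With probability tending to one, $ZZ^t-\mathbf I$ and $W_2Z^t$ have operator norm $o(1)$, and then so does $D$. Polar factors are Lipschitz in the Hilbert–Schmidt norm on matrices with singular values in $[1/2,2]$. On this event, $\|D\|_{\rm HS}$ is thus a $C$-Lipschitz function of $\Xi$, and its law does not depend on $W$. Gaussian concentration gives $\|D\|_{\rm HS}=\Delta+o_P(1)$ for a deterministic $\Delta=o(\sqrt{p_2})$.

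Put $t=1-\Delta^2/(2p_2)$ and $S_2'=tS_2+\sqrt{1-t^2}\,\xi'$, with a fresh standard Gaussian $\xi'$. Consider the two displacements $w=Dx$ and $w=S_2'-S_2$. Each is the image of a standard Gaussian under a map of operator norm $o_P(1)$. Since $\operatorname{tr}(DW_2^t)=-\|D\|_{\rm HS}^2/2$, each satisfies

$$|w|=\Delta+o_P(1),\qquad w^tS_2=-\Delta^2/2+o_P(\sqrt{p_2}).$$

Their components along $S_2$ therefore agree up to $o_P(1)$ and are $o_P(1+\Delta)$. It follows that the lengths of their perpendicular components also agree up to $o_P(1)$.

Given $(S,Zx)$, both displacements have laws invariant under orthogonal maps fixing $S_2$. For $Dx$, this is because the joint law of $(W,Z)$ is invariant under left multiplication of $W_2$ by $O(p_2)$. We can therefore couple the displacements at distance $o_P(1)$. The noise in $z'$ has covariance at least $\theta\mathbf I$, so replacing $\hat W_2x$ by $S_2'$ costs $o(1)$ in total variation.

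Next, given $(W,x)$, the vector $Zx$ is Gaussian with mean $Q_1^{1/2}S_1$ and covariance $(\mathbf I-Q_1)|x|^2/d$. Removing the factor $|x|^2/d$ costs $O(\sqrt{p/d})$ in total variation.

We have arrived at the observation $z_Q$ with $Q_2$ replaced by $t^2Q_2$. This replacement leaves the law of the observation unchanged. By Hermite expansion in $S_2$, it changes the conditional mean of $y$ in $L^2$ by at most

$$\sup_{j\ge0}(1-t^j)(1-\theta)^{j/2}=o(1).$$

Hence $\mathsf H(0,b_0)\le n\,h_F(Q)+o(n)$. Combine this with equations B.5 and B.10, and let $J\to\infty$ and then $\theta\to0$. This proves part a.

**B.3 The Classification Error.** Assume the hypothesis of part b. Near minimizers at sample size $(1+O(1/J))n$ are within $O(1/J)+o(1)$ of optimal for $\Phi$. Their value of $h_F$ is therefore $h_*+o_J(1)$. Comparing minimizers at the two sample sizes gives

$$G((1+\tau)n,d)=G(n,d)+\tau nh_*+o_J(1)\,n/J\qquad\text{for }\tau=O(1/J).\tag{B.11}$$

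By part a and the concavity of $H_n$ in $n$, this implies $\ell_n\to h_*$.

The function $G$ is homogeneous of degree one. By part a and equation B.11, the left side of equation B.4 at $(n,d)$ thus equals $(G(n,d)+o_J(1)n)/J$. The random matrix $Q$ in that equation does not depend on $J$, so it is nearly optimal in probability. In particular, $\mathbb E\,h_F(Q)\to h_*$.

The two entropies in equation B.1 therefore differ by $o(1)$. By Pinsker's inequality, so do the corresponding Bayes errors. These are $L_n+o(1)$ and $\mathbb E\,e_F(Q)+o(1)$, which proves part b. ∎

## Appendix C: Proof of Proposition 1

We reduce a spherical problem to a Gaussian multi-index model. The reduction combines an energy increment, as in Frieze and Kannan (1999), with Lindeberg's method of replacing one example at a time (see Korada & Montanari, 2011).

Put $k=\lceil\sqrt n\rceil$. Start with the range $V$ of a nearly optimal $Q$. Whenever adding at most $2k$ dimensions to $V$ changes $\Pi_Vf$ by more than $\epsilon$ in $L^2$, add them. This increases $\|\Pi_Vf\|^2$ by more than $\epsilon^2$, so it happens at most $\epsilon^{-2}$ times. Let $\epsilon\to0$ so slowly that the final dimension is $p=o(d)$.

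Identify $V$ with an orthonormal basis. Define $F$ by $F(r,V^ts)=\Pi_Vf(r,s)$, and set it to zero outside the ball of radius $\sqrt d$. By facts 1 and 2, uniformly over matrices $Q$ with range in $V$,

$$h_F(Q)=h(Q)+o(1),\qquad e_F(Q)=e(Q)+o(1).\tag{C.1}$$

The Gaussian model with link $F$ thus has optimal value $\Phi_*+o(1)$. Its nearly optimal sequences of rank at most $R$ are nearly optimal for the original problem.

Consider two types of examples with the same hidden rotation $U$. An *original* example has input $(r,s)$ and label mean $f(r,Us)$. A *Gaussian* example has input $(r,x)$, with an independent $x\sim N(0,\mathbf I_d)$, and label mean $F(r,V^tUx)$.

**Lemma 3 (replacement).** *Let $\mathcal D$ be any data with $\mathcal I(U;\mathcal D)\le3n$. Let $\mu_1$ and $\mu_2$ be the posterior label means of a new original example and a new Gaussian example. For every continuous $\varphi$ on $[-1,1]$, we have $\mathbb E\varphi(\mu_1)-\mathbb E\varphi(\mu_2)\to0$, uniformly over such data.*

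**Proof.** Adding two subspaces, we find $E=E(\mathcal D)$ of dimension at most $2k$ that satisfies equation A.2 for both types. We may therefore replace the new inputs by $(r,E^ts)$ and $(r,|x|,E^tx)$.

Fix $(U,\mathcal D)$, and consider the projection of $s$ on $E+U^{-1}V$. By the choice of $V$, the mean of the original label given $r$ and this projection is within $\epsilon$ of $F(r,V^tUs)$ in $L^2$. By fact 2, the projection is nearly Gaussian, and the corresponding projection of $x$ is nearly independent of $|x|$.

Append an independent copy of $|x|$ to the first reduced input. The two joint laws of the data, the reduced input, and the label are then $o(1)$ apart in total variation. Fact 1 completes the proof. ∎

Let $\phi(u)$ be the entropy of a $\pm1$ variable with mean $u$. Adding an example to the data increases the conditional entropy of the labels by $\mathbb E\phi(\mu)$. By lemma 3, changing the type of one example changes the total entropy by $o(1)$. A sample of size at most $3n$ with any mixture of types therefore has the same entropy, up to $o(n)$, as a Gaussian sample of that size. Proposition 2 now proves part a.

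For part b, equation B.11 applies to all these mixed samples. By monotonicity of the losses, $\ell_n\to h_*$. For the same reason, adding $l=\lfloor n/J\rfloor$ Gaussian examples to $n$ examples of either type lowers the entropy of a new label by only $o_J(1)$. By Pinsker's inequality, adding any degraded version of these $l$ examples changes the posterior mean by $o_J(1)$ in $L^2$.

Let $\mu$ and $\tilde\mu$ be the posterior means of a new label after $n$ examples in the original and Gaussian models. Fix $t\in[0,1]$. To each sample, add $l$ Gaussian examples whose labels are flipped independently with probability $(1-t)/2$. By the previous paragraph and lemma 3, the two entropies increase by

$$l\,(\mathbb E\phi(t\mu)+o_J(1))\qquad\text{and}\qquad l\,(\mathbb E\phi(t\tilde\mu)+o_J(1)).$$

The replacement argument applies both with and without the additional examples, so these increases differ by $o(n)$. Consequently, for every $t\in[0,1]$,

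$$\mathbb E\phi(t\mu)-\mathbb E\phi(t\tilde\mu)\to0.$$

Pass to any subsequence along which the laws of $\mu$ and $\tilde\mu$ converge. Since

$$\phi(tu)=\log2-\sum_{j\ge1}\frac{t^{2j}u^{2j}}{2j(2j-1)},$$

the two limit laws have the same even moments. Hence $\mathbb E|\mu|-\mathbb E|\tilde\mu|\to0$. The Bayes errors are $(1-\mathbb E|\mu|)/2$ and $(1-\mathbb E|\tilde\mu|)/2$, so they differ by $o(1)$. Part b follows from proposition 2 and equation C.1. ∎

## References

Abbe, E., & Boix-Adserà, E. (2022). *On the non-universality of deep learning: Quantifying the cost of symmetry*. arXiv:2208.03113.

Aizenman, M., Sims, R., & Starr, S. (2003). Extended variational principle for the Sherrington-Kirkpatrick spin-glass model. *Physical Review B*, *68*, 214403.

Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N., & Zdeborová, L. (2018). The committee machine: Computational to statistical gaps in learning a two-layers neural network. In *Advances in neural information processing systems, 31*.

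Barbier, J., Ko, J., & Rahman, A. (2024). *A multiscale cavity method for sublinear-rank symmetric matrix factorization*. arXiv:2403.07189.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., & Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences*, *116*, 5451–5460.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford: Oxford University Press.

Defilippis, L., Krzakala, F., Loureiro, B., & Maillard, A. (2026). *A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models*. arXiv:2603.17896.

Diaconis, P., & Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *23*, 397–423.

Ellis, D., Kindler, G., Lifshitz, N., & Minzer, D. (2024). *Product mixing in compact Lie groups*. arXiv:2401.15456.

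Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, *19*, 175–220.

Göös, M., Lovett, S., Meka, R., Watson, T., & Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, *45*, 1835–1869.

Graf, A. B. A., Bousquet, O., Rätsch, G., & Schölkopf, B. (2009). Prototype classification: Insights from machine learning. *Neural Computation*, *21*, 272–300.

Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics*, *233*, 1–12.

Korada, S., & Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory*, *57*, 2440–2450.

Li, Z., Zhang, Y., & Arora, S. (2021). Why are convolutional nets more sample-efficient than fully-connected nets? In *International Conference on Learning Representations*.

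Maillard, A., Troiani, E., Martin, S., Krzakala, F., & Zdeborová, L. (2024). Bayes-optimal learning of an extensive-width neural network from quadratically many samples. In *Advances in neural information processing systems, 37*.

Meckes, E. (2019). *The random matrix theory of the classical compact groups*. Cambridge: Cambridge University Press.

Muirhead, R. (1982). *Aspects of multivariate statistical theory*. New York: Wiley.

Ng, A. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *Proceedings of the 21st International Conference on Machine Learning*.

Opper, M. (1994). Learning and generalization in a two-layer neural network: The role of the Vapnik-Chervonenkis dimension. *Physical Review Letters*, *72*, 2113–2116.

Opper, M., & Haussler, D. (1991). Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Physical Review Letters*, *66*, 2677–2680.

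Otto, F., & Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, *173*, 361–400.

Schwarze, H. (1993). Learning a rule in a multilayer neural network. *Journal of Physics A*, *26*, 5781–5794.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge: Cambridge University Press.
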